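\documentclass[a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\MC}{\mathcal{M}}
\newcommand{\RC}{\mathcal{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Convergence Proof for the Inverse Scale Space Flow\\ in Barron Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Heeringa, Roith, Brune and Burger showed that the $L^2$ loss and the Bregman distance to a minimizer decrease along the inverse scale space flow for Barron functions. Both converge at rate $\mathcal{O}(1/t)$, the latter under a source condition. We give a self-contained proof of this theorem in about a page. The identity that controls the Bregman distance when tested with a minimizer also gives the monotonicity of the loss when tested with an earlier point of the trajectory. As a result, neither maximal monotone operators nor time derivatives of the measure are needed. Both constants in the theorem can be halved, which is optimal, and estimates for measurement noise and sampling bias follow in a few lines.
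\\ \\
\textbf{keywords:} Barron Space, Inverse Scale Space, Bregman Distance, Convergence Rates
\end{abstract}

\section{Introduction}
A shallow neural network can be described by a measure on its parameter space, and a sparse network by a measure with few atoms. The inverse scale space flow fits such a measure to data. It starts from the empty network and admits a neuron only once the accumulated residual is sufficiently correlated with it.

The main theorem of \citet[Theorem 3.1]{HRBB} states that this process converges monotonically, at a rate that does not involve the input dimension. The obstacle to a direct proof is that the measure jumps when a neuron enters. One therefore cannot show that the loss decreases by differentiating it. We differentiate its time averages instead.

\subsection{Related work}
The flow was introduced by \citet{BGOX} as the continuous limit of the Bregman iteration of \citet{OBGXY}. Error estimates under a source condition are due to \citet{BRH}.

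For Barron spaces, \citet{HRBB} rewrite the flow as an evolution in $L^2$, argue that its generator is maximal monotone, and identify the residual with the minimal section of that generator. They then obtain the monotonicity of the loss from \citet[Theorem 3.1]{Brezis}. The decay of the Bregman distance comes from a separate calculation, which applies the chain rule to the measure. In finite dimensions, \citet{AMRV} and \citet{BPV} also rely on the theory of Brezis. Within that theory, monotonicity comes from a Hilbert space contraction estimate between a trajectory and its time shift. For strongly convex regularizers, \citet{JW} prove it by passing to the limit in an Euler scheme.

The ingredients of our proof have the following origins. The orthogonality behind Lemma~\ref{lem:identity} appears in \citet[Proposition 2.1]{SBS}, where it is derived by the chain rule. The lemma itself is an exact form of the usual descent inequality for Bregman methods. Comparing with an earlier iterate and then shrinking an averaging window is the device of \citet{SZ} for the last iterate of stochastic gradient descent. Proposition~\ref{prop:source} is the argument of \citet{BRH}, which \citet{HRBB} also use.

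\subsection{Our contribution}
We prove the whole of \citet[Theorem 3.1]{HRBB}, with no additional hypotheses, as Theorem~\ref{th:ideal}. The simplification is that the monotonicity of the loss needs no estimate of its own. A single identity gives the rate of change of the Bregman distance from the current measure $\mu_t$ to any fixed measure $\eta$, and we use it twice.
\begin{enumerate}
\item With $\eta$ a minimizer, it shows that the Bregman distance decreases and that the excess loss is integrable in time.
\item With $\eta=\mu_s$, it shows that the loss at time $s$ is at least its mean over every interval $[s,t]$. This forces the loss to decrease.
\end{enumerate}
The second step replaces the reformulation as a monotone evolution, the maximality of the generator, the identification of its minimal section, and the theorem of Brezis together with its contraction estimate. No result from the works above is assumed.

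Section~\ref{sec:flow} fixes the setting, and the proof is complete with Proposition~\ref{prop:source}. Everything after that point is supplementary: optimal constants, regularity, measurement noise and sampling bias.

\subsection{Background information}
\subsubsection{Barron spaces}
Let $\sigma:\R\to\R$ be Lipschitz, for example the ReLU. Let $\rho$ be a probability measure on $\X\subseteq\R^d$ with finite second moment, and let $\Omega\subseteq\R^d\times\R$. Put
\[
V(a,b)=1+|a|+|b|,\qquad J(\mu)=\int_\Omega V\,d|\mu|,
\]
and write $\MC$ for the space of signed Radon measures on $\Omega$ with $J(\mu)<\infty$. For $\mu\in\MC$ and $\phi\in L^2(\rho)$, set
\[
K\mu(x)=\int_\Omega\sigma(a^\top x+b)\,d\mu(a,b),\qquad
L_\rho\phi(a,b)=\int_\X\phi(x)\sigma(a^\top x+b)\,d\rho(x).
\]
The functions $K\mu$ are the Barron functions. Since $|\sigma(a^\top x+b)|\leq C\,V(a,b)(1+|x|)$, they lie in $L^2(\rho)$, and Fubini's theorem gives $\int L_\rho\phi\,d\mu=\int\phi\,K\mu\,d\rho$.

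\subsubsection{Bregman distances}
Write $\ip{p}{\mu}=\int p\,d\mu$. The relation $\mu\in\partial J^*(p)$, or equivalently $p\in\partial J(\mu)$, means that the Bregman distance
\[
D^p_J(\eta,\mu)=J(\eta)-J(\mu)-\ip{p}{\eta-\mu}
\]
is nonnegative for all $\eta\in\MC$. The choices $\eta=0$ and $\eta=2\mu$ then give $\ip{p}{\mu}=J(\mu)$. Hence
\begin{equation}\label{eq:cone}
\mu\in\partial J^*(p)\iff \ip{p}{\eta}\leq J(\eta)\ \text{ for all }\eta\in\MC,\text{ with equality for }\eta=\mu.
\end{equation}
In that case $D^p_J(\eta,\mu)=J(\eta)-\ip{p}{\eta}$, and $c\mu\in\partial J^*(p)$ for every $c\geq0$.

\subsection{Notation and definitions}
For functions on $\X$, the symbols $\norm{\cdot}$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\rho)$. Time derivatives are taken from the right, and ``decreasing'' means non-increasing. Statement numbers in \citet{HRBB} refer to the arXiv version of December 2023.

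\section{Inverse scale space flow for Barron spaces}\label{sec:flow}
In this section, we say what a solution of the flow is and record two conditions on minimizers. Given $f\in L^2(\rho)$, the loss is $\RC_f(\mu)=\frac12\norm{K\mu-f}^2$, and the flow is
\begin{subequations}\label{eq:flow}
\begin{align}
\mu_t&\in\argmin_{\mu\in\partial J^*(p_t)}\RC_f(\mu),\label{eq:flow_a}\\
\partial_tp_t&=L_\rho(f-K\mu_t),\qquad p_0=0.\label{eq:flow_b}
\end{align}
\end{subequations}

\subsection{Solutions}
A \emph{solution} is a family $(\mu_t,p_t)_{t\geq0}$ satisfying \eqref{eq:flow_a}, such that $t\mapsto K\mu_t\in L^2(\rho)$ is measurable and $p_t=L_\rho\int_0^t(f-K\mu_s)\,ds$. The integrand has norm at most $\norm{f}$, because $0$ is admissible in \eqref{eq:flow_a}. By \eqref{eq:cone}, for all $t\geq0$ and $\eta\in\MC$,
\begin{equation}\label{eq:D}
D_t(\eta):=D^{p_t}_J(\eta,\mu_t)=J(\eta)-\int_0^t\ip{f-K\mu_s}{K\eta}\,ds\;\geq\;0,
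\qquad D_t(\mu_t)=0.
\end{equation}
In particular, $t\mapsto D_t(\eta)$ is Lipschitz even when $\mu_t$ jumps.

We call a time $t$ \emph{regular} if the differential equation \eqref{eq:flow_b} holds at $t$, in the sense that $\partial_t\ip{p_t}{\eta}=\ip{f-K\mu_t}{K\eta}$ for all $\eta\in\MC$. By Lebesgue's differentiation theorem, almost every time is regular. The solutions considered by \citet[Section 2.2]{HRBB} are solutions in our sense for which every $t>0$ is regular.

\subsection{Optimality conditions}
Throughout, $\mu^\dagger\in\MC$ is a minimizer of $\RC_f$. For each $\eta\in\MC$ the quadratic $c\mapsto\RC_f(\mu^\dagger+c\eta)$ is minimal at $c=0$. Therefore
\begin{equation}\label{eq:ortho}
\ip{f-K\mu^\dagger}{K\eta}=0
\qquad\text{and}\qquad
\RC_f(\eta)-\RC_f(\mu^\dagger)=\tfrac12\norm{K\eta-K\mu^\dagger}^2 .
\end{equation}
We say that $\mu^\dagger$ satisfies the \emph{source condition} through $\phi\in L^2(\rho)$ if $|L_\rho\phi|\leq V$ on $\Omega$ and $L_\rho\phi=V\operatorname{sgn}\mu^\dagger$ holds $|\mu^\dagger|$-almost everywhere. Integrating these two relations against $\eta$ and $\mu^\dagger$ gives
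\begin{equation}\label{eq:source}
J(\mu^\dagger)-J(\eta)\leq\ip{\phi}{K\mu^\dagger-K\eta}\qquad\text{for all }\eta\in\MC.
\end{equation}

\section{Idealized setting}\label{sec:ideal}
In this section, we prove the main theorem. The statement below contains \citet[Theorem 3.1]{HRBB}, where the last term of \eqref{eq:loss_rate} is $J(\mu^\dagger)/t$.

\begin{theorem}[Ideal case]\label{th:ideal}
Let $(\mu_t,p_t)$ be a solution of \eqref{eq:flow}. At every regular time $t>0$ we have $\RC_f(\mu_t)\leq\RC_f(\mu_s)$ for all $s\in[0,t]$,
\begin{equation}\label{eq:loss_rate}
\RC_f(\mu_t)\leq\RC_f(\mu^\dagger)+\frac{J(\mu^\dagger)}{2t},
\end{equation}
and
\begin{equation}\label{eq:decay}
\partial_tD^{p_t}_J(\mu^\dagger,\mu_t)=-2\big(\RC_f(\mu_t)-\RC_f(\mu^\dagger)\big)\leq0.
\end{equation}
This derivative vanishes if and only if $\mu_t$ minimizes $\RC_f$. If $\mu^\dagger$ satisfies the source condition through $\phi$, then for all $t>0$
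\begin{equation}\label{eq:bregman_rate}
D^{p_t}_J(\mu^\dagger,\mu_t)\leq\frac{\norm{\phi}^2}{2t}.
\end{equation}
\end{theorem}

We begin by computing the integrand in \eqref{eq:D}.

\begin{lemma}\label{lem:identity}
For all $t\geq0$ and $\eta\in\MC$,
\[
\ip{f-K\mu_t}{K\eta}=\ip{f-K\mu_t}{K\eta-K\mu_t}
=\RC_f(\mu_t)-\RC_f(\eta)+\tfrac12\norm{K\eta-K\mu_t}^2.
\]
\end{lemma}
\begin{proof}
Every $c\mu_t$ with $c\geq0$ is admissible in \eqref{eq:flow_a}, so $c\mapsto\RC_f(c\mu_t)$ has derivative zero at $c=1$. That is, $\ip{f-K\mu_t}{K\mu_t}=0$, which is the first equality. For the second, expand the square $\RC_f(\eta)=\frac12\norm{(f-K\mu_t)-(K\eta-K\mu_t)}^2$.
\end{proof}

Denote the excess loss and its mean over $[s,t]$ by
\[
\ell(t)=\RC_f(\mu_t)-\RC_f(\mu^\dagger),\qquad A(s,t)=\frac1{t-s}\int_s^t\ell(\tau)\,d\tau.
\]
First take $\eta=\mu^\dagger$. By \eqref{eq:ortho}, the right-hand side of Lemma~\ref{lem:identity} is then $2\ell(t)$. This proves \eqref{eq:decay} and its equality case, and \eqref{eq:D} gives
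\begin{equation}\label{eq:mean}
A(s,t)=\frac{D_s(\mu^\dagger)-D_t(\mu^\dagger)}{2(t-s)}.
\end{equation}
Next we take for $\eta$ a point of the trajectory.

\begin{proposition}\label{prop:mean}
If $0\leq s<t$ and $t$ is regular, then $\ell(t)\leq A(s,t)\leq\ell(s)$.
\end{proposition}
\begin{proof}
For any $0\leq s<T$, equation \eqref{eq:D} and Lemma~\ref{lem:identity} with $\eta=\mu_s$ give
\[
\int_s^T\big(\ell(\tau)-\ell(s)\big)\,d\tau\;\leq\;D_s(\mu_s)-D_T(\mu_s)\;\leq\;0.
\]
Thus $A(s,T)\leq\ell(s)$, which is the second inequality. It follows that the locally Lipschitz function $A(\cdot,T)$ is decreasing on $[0,T)$, because
\[
\partial_sA(s,T)=\frac{A(s,T)-\ell(s)}{T-s}\leq0\qquad\text{for almost every }s.
\]
Hence $A(t,T)\leq A(s,T)$ whenever $s<t<T$. As $T\downarrow t$, the right-hand side tends to $A(s,t)$, and the left-hand side tends to $\ell(t)$ by \eqref{eq:mean} and \eqref{eq:decay}.
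\end{proof}

This proves that the loss is decreasing. With $s=0$ it also proves \eqref{eq:loss_rate}, since
\[
\ell(t)\leq A(0,t)=\frac{J(\mu^\dagger)-D_t(\mu^\dagger)}{2t}\leq\frac{J(\mu^\dagger)}{2t}.
\]
Only \eqref{eq:bregman_rate} remains. Put $v_t=K\mu^\dagger-K\mu_t$ and $e_t=\int_0^tv_s\,ds$.

\begin{proposition}\label{prop:source}
Under the source condition, for all $t>0$,
\[
tD_t(\mu^\dagger)\leq\int_0^tD_s(\mu^\dagger)\,ds\leq\tfrac12\norm{\phi}^2-\tfrac12\norm{\phi-e_t}^2 .
\]
\end{proposition}
\begin{proof}
The first inequality holds because $D_s(\mu^\dagger)$ is decreasing. By \eqref{eq:ortho} we have $\ip{p_s}{\eta}=\ip{e_s}{K\eta}$ for all $\eta\in\MC$, so \eqref{eq:source} gives
\begin{equation}\label{eq:pointwise}
D_s(\mu^\dagger)=J(\mu^\dagger)-J(\mu_s)-\ip{e_s}{v_s}\leq\ip{\phi-e_s}{v_s}.
\end{equation}
The right-hand side equals $-\frac12\partial_s\norm{\phi-e_s}^2$ for almost every $s$. Integrate over $[0,t]$.
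\end{proof}

This completes the proof of Theorem~\ref{th:ideal}.

\subsection{Optimal constants}
Combining the two propositions improves both rates under the source condition. Inequality \eqref{eq:refined} below has the form of a known estimate for convex gradient flows \citep{MS}, and the constant $1/4$ is that of the tight bound for the proximal point method \citep{THG}.

\begin{proposition}\label{prop:sharp}
Under the source condition, every regular $t>0$ satisfies
\begin{equation}\label{eq:sharp}
\RC_f(\mu_t)\leq\RC_f(\mu^\dagger)+\frac{\norm{\phi}^2}{2t^2},
\qquad
D^{p_t}_J(\mu^\dagger,\mu_t)\leq\frac{\norm{\phi}^2}{4t}.
\end{equation}
None of the constants in \eqref{eq:loss_rate} and \eqref{eq:sharp} can be lowered.
\end{proposition}
\begin{proof}
Proposition~\ref{prop:mean} and \eqref{eq:mean} give $D_s(\mu^\dagger)\geq D_t(\mu^\dagger)+2(t-s)\ell(t)$ for $s<t$. Inserting this into the integral in Proposition~\ref{prop:source} yields
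\begin{equation}\label{eq:refined}
tD_t(\mu^\dagger)+t^2\ell(t)+\tfrac12\norm{\phi-e_t}^2\leq\tfrac12\norm{\phi}^2,
\end{equation}
and hence the first bound. Since $\ell(t)=\frac12\norm{v_t}^2$, inequality \eqref{eq:pointwise} and Young's inequality give $tD_t(\mu^\dagger)\leq t^2\ell(t)+\frac12\norm{\phi-e_t}^2$. Together with \eqref{eq:refined}, this is the second bound.

For optimality we use a single neuron, an instance of the singular vector solutions of \citet{BB}. Let $\sigma$ be the ReLU, $\Omega=\{(0,1)\}$ and $f\equiv1$. A measure is then a number $m$, with $Km\equiv m$ and $J(m)=2|m|$. We have $\mu^\dagger=1$ and may take $\phi\equiv2$. A solution is given by $p_t=\min(t,2)$, with $\mu_t=0$ for $t<2$ and $\mu_t=1$ for $t\geq2$. For $t<2$ it has $\ell(t)=\frac12$ and $D_t(\mu^\dagger)=2-t$. Both loss bounds are therefore attained in the limit $t\uparrow2$, and the Bregman bound is attained at $t=1$.
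\end{proof}

\subsection{Regularity}
The choice $\eta=\mu_s$ also shows that, for compact $\Omega$, our weaker notion of solution leaves no exceptional times.

\begin{proposition}
If $\Omega$ is compact, then every time is regular for every solution.
\end{proposition}
\begin{proof}
Fix $s\geq0$ and let $t_n\downarrow s$. The total variation of $\mu_{t_n}$ is at most $J(\mu_{t_n})=\ip{p_{t_n}}{\mu_{t_n}}\leq2t_n\norm{f}^2$, so a subsequence converges weak$^*$ to some $\mu$. As $J$ is weak$^*$ lower semicontinuous and $p_{t_n}\to p_s$ in $C(\Omega)$, we get $J(\mu)\leq\ip{p_s}{\mu}$. Thus $\mu\in\partial J^*(p_s)$ by \eqref{eq:cone}. Along the subsequence $K\mu_{t_n}\to K\mu$ weakly, so $\RC_f(\mu_s)\leq\RC_f(\mu)\leq\liminf_n\RC_f(\mu_{t_n})$. Since $(t_n)$ was arbitrary, $\ell(s)\leq\liminf_{\tau\downarrow s}\ell(\tau)$. Now \eqref{eq:D} and Lemma~\ref{lem:identity} with $\eta=\mu_s$ give
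\[
\tfrac12\int_s^{s+h}\norm{K\mu_\tau-K\mu_s}^2\,d\tau\leq\int_s^{s+h}\big(\ell(s)-\ell(\tau)\big)\,d\tau\leq o(h).
\]
Hence $\frac1h\int_s^{s+h}K\mu_\tau\,d\tau\to K\mu_s$ as $h\downarrow0$, and $s$ is regular.
\end{proof}

\section{Measurement noise}
In this section, $(\nu_t,q_t)$ is a solution of \eqref{eq:flow} with $f$ replaced by data $f^\delta$ satisfying $\norm{f^\delta-f}\leq\delta$.\footnote{This is the assumption used in the proofs of \citet[Section 4]{HRBB}, although it is displayed there with the norm squared.} The measure $\mu^\dagger$ still minimizes $\RC_f$. The following result contains \citet[Theorem 4.1]{HRBB}, whose final bound is larger by $\delta\norm{\phi}+\delta^2t/8$.

\begin{theorem}[Measurement noise]\label{th:noise}
Let $D(t)=D^{q_t}_J(\mu^\dagger,\nu_t)$. At every regular time $\partial_tD(t)\leq\delta^2/4$, and $\partial_tD(t)<0$ if
\[
\norm{K\mu^\dagger-K\nu_t}>\delta\qquad\text{or}\qquad\norm{f-K\nu_t}>\delta+\norm{f-K\mu^\dagger}.
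\]
Under the source condition, for all $t>0$,
\[
D(t)\leq\frac{\norm{\phi}^2}{2t}+\frac{\delta^2t}{2}.
\]
\end{theorem}
\begin{proof}
Put $n=f^\delta-f$, $v_t=K\mu^\dagger-K\nu_t$ and $e_t=\int_0^tv_s\,ds$. Lemma~\ref{lem:identity} for $f^\delta$ and \eqref{eq:ortho} give
\[
\partial_tD(t)=-\ip{f^\delta-K\nu_t}{v_t}=-\ip{n+v_t}{v_t}\leq\norm{v_t}\big(\delta-\norm{v_t}\big).
\]
This is at most $\delta^2/4$. It is negative if $\norm{v_t}>\delta$, which holds under either of the two conditions. As in \eqref{eq:pointwise}, the source condition gives $D(t)\leq\ip{\phi-e_t-tn}{v_t}$. Hence, almost everywhere,
\[
\partial_t\Big(tD(t)+\tfrac12\norm{\phi-e_t}^2\Big)\leq-t\ip{2n+v_t}{v_t}
=t\big(\norm{n}^2-\norm{n+v_t}^2\big)\leq t\delta^2.
\]
Integrate and divide by $t$.
\end{proof}

\section{Biased sampling}
In this section, we show that a small change of the sampling density is a form of measurement noise. Let $(\nu_t,q_t)$ be a solution of \eqref{eq:flow} with $\rho$ replaced by a probability measure $\rho^\varepsilon=w\rho$. Norms, $\mu^\dagger$ and the source condition still refer to $\rho$.

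\begin{theorem}[Biased sampling]\label{th:bias}
Suppose that $|w-1|\leq\varepsilon<1$ and that the source condition holds. Then, for all $t>0$,
\[
D^{q_t}_J(\mu^\dagger,\nu_t)\leq\frac1{1-\varepsilon}\left(\frac{\norm{\phi}^2}{2t}+\frac{\varepsilon^2t}{2}\norm{f-K\mu^\dagger}^2\right).
\]
\end{theorem}
\begin{proof}
We have $L_{\rho^\varepsilon}(\psi/w)=L_\rho\psi$ for all $\psi\in L^2(\rho)$. So, with respect to $\rho^\varepsilon$, the measure $\mu^\dagger$ satisfies the source condition through $\phi/w$, and by \eqref{eq:ortho} it minimizes the loss for the data $\tilde f=K\mu^\dagger+(f-K\mu^\dagger)/w$. Apply Theorem~\ref{th:noise} in $L^2(\rho^\varepsilon)$ with exact data $\tilde f$ and noisy data $f$, using
\[
\int\Big(\frac{\phi}{w}\Big)^2d\rho^\varepsilon\leq\frac{\norm{\phi}^2}{1-\varepsilon},
\qquad
\int(f-\tilde f)^2\,d\rho^\varepsilon=\int\frac{(w-1)^2}{w}(f-K\mu^\dagger)^2\,d\rho
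\leq\frac{\varepsilon^2\norm{f-K\mu^\dagger}^2}{1-\varepsilon}.\qedhere
\]
\end{proof}

\begin{remark}
This is a different estimate from those of \citet[Theorems 5.1 and 5.2]{HRBB}. Read as bounds on $D^{q_t}_J(\mu^\dagger,\nu_t)$, those need a restriction on the bias. Take the ReLU, $\Omega=\{(1,0)\}$, $\X=\{1,2\}$, $f(x)=x$, and weights $\rho=(\frac14,\frac34)$ and $\rho^\varepsilon=(1,0)$. The unit mass fits $f$ exactly and satisfies the source condition through $\phi(x)=2/x$ for both measures. For $t<2$ we have $\nu_t=0$ and $D^{q_t}_J(\mu^\dagger,\nu_t)=2-t$. Both bounds reduce to $\norm{\phi}^2/(2t)=7/(8t)$, which is smaller near $t=1$.
\end{remark}

\section{Discussion}
The convergence theorem rests on two features of the flow. The admissible set in \eqref{eq:flow_a} is a cone, which gives Lemma~\ref{lem:identity}. The Bregman distance to $\mu_s$ vanishes at time $s$ and is never negative, which gives Proposition~\ref{prop:mean}. By \eqref{eq:mean}, the outcome is that $t\mapsto D^{p_t}_J(\mu^\dagger,\mu_t)$ is convex, with slope equal to minus twice the excess loss. Its initial value $J(\mu^\dagger)$ controls the slope, and the source condition controls its integral.

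Theorem~\ref{th:ideal} applies to any solution, however it was constructed. The existence of solutions is a separate statement in \citet{HRBB}, which we neither use nor reprove. We also do not revisit their Wasserstein perturbations or their discretisation of $\Omega$. The discretisation estimate involves the flow only through the loss bound, so \eqref{eq:loss_rate} can be substituted there directly.

\end{document}
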